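\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
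\newcommand{\bone}{\mathbf{1}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\Sb}{S_b^{\mathrm{ML}}}
\newcommand{\Sw}{S_w^{\mathrm{ML}}}
\newcommand{\St}{S_t^{\mathrm{ML}}}
\newcommand{\Mc}{\mathbf{M}^*_c}
\newcommand{\Wc}{\mathbf{W}^*_c}
\newcommand{\Mhat}{\hat{\mathbf{M}}}
\newcommand{\What}{\hat{\mathbf{W}}}
\newcommand{\kmax}{k_{\max}}
\newcommand{\gap}{\mathrm{gap}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{On the Estimation Rate of Multilabel Fisher Discriminants:\\
A Short Proof with Explicit Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the central result of Keith-Norambuena
and Bekios-Calfa (2026): the finite-sample bound for the multilabel
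discriminant subspace, together with its minimax lower bound. For the upper
bound, we write the between-class minus within-class scatter as one quadratic
form in the data. Its kernel is a positive semidefinite matrix of small trace
minus a diagonal matrix, so three scalar Chernoff bounds suffice. The rate
improves from $\sqrt{d\log(d/\delta)/n}$ to $\sqrt{(d+\log(1/\delta))/n}$. For
the lower bound, we tilt one direction by a vector of signs, which reduces
the problem to distinguishing two Gaussians. Read literally, the two printed
statements are false, because they omit terms and side conditions that occur
in their proofs. We prove versions that keep these terms, recover the printed
inequalities under those side conditions, and show that none of the
corrections can be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fisher's discriminant analysis \citep{fisher1936} looks for directions along
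which class means are far apart compared with the spread inside the classes.
When a sample may carry several labels, it enters the scatter matrices $\Sb$
and $\Sw$ once per label \citep{wang2010}. The leading eigenvectors of
$\Sb-\Sw$ maximize the trace-difference criterion among orthonormal frames.
\citet{kb2026}, cited below as KB, study how accurately $n$ samples in $\R^d$
determine the span of these eigenvectors. Their near-minimax rate, which we
take as their main theorem, has two halves. The notation is collected in
Section~\ref{sec:prelim}.

\paragraph{The upper bound.}
Section~6.1 of KB assumes (A1) a fixed label matrix in which every label
occurs, (A2) a positive population gap, and (A3)
$n\ge C_0\kmax^2d\log(d/\delta)$, with $C_0$ allowed to depend on $\delta$ and
the signal-to-noise ratio. It asserts that, with probability at least
$1-\delta$,
\begin{equation}\label{eq:printed}
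\sin\angle(\What_n,\Wc)\le
\frac{C_1\sigma\|\bA\|+C_2\sigma^2\kmax}{\gap_r(\Mc)}\;\omega,
\qquad \omega=\sqrt{\frac{d\log(d/\delta)}{n}},
\end{equation}
with universal $C_1,C_2$. The proof handles the two scatter matrices
separately. It uses a net for $\Sb$; an oracle decomposition, truncation,
conditioning and the matrix Bernstein inequality for $\Sw$; and a different
label-frequency expansion for each.

\paragraph{The lower bound.}
Section~6.2 of KB asserts that, over models with gap at least $g$, every
estimator has worst-case mean squared error at least $c\,\sigma^2(d-r)/(ng)$.
The argument applies Fano's inequality to a packing of the Grassmannian.

\paragraph{Why the statements need care.}
The derivation of~\eqref{eq:printed} in KB absorbs a label-dependent factor
into $C_1$, supposes that the number $L$ of labels is at most $d$, and treats
the error in the label frequencies as dominated by the noise. None of this
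follows from (A1)--(A3), and each omission makes the printed statement false
(Appendix~\ref{app:examples}). We therefore prove a bound that holds under
(A1)--(A3) alone and displays all three effects. It
implies~\eqref{eq:printed} under the conventions of KB's proof. Similarly, the
lower bound must be capped by a constant, since a squared sine is at most one.

\paragraph{Closest earlier work.}
KB's argument is the only one we know for this problem. The tools used here
come from the following sources, and we prove the cases we need.
\begin{itemize}
\item \textbf{Scatter matrices as graph forms.} Writing a scatter matrix as
$\bX^\top\bG\bX$ is standard in graph embedding \citep{yan2007}; see
\citet{sun2008} for label hypergraphs. \citet{zhang2019} use nets to bound
such forms for centered sub-Gaussian data and general $\bG$. The special shape
of our $\bG$ makes their theorem, and the Hanson--Wright inequality,
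unnecessary.
\item \textbf{Gaussian linearization.} We control a nonnegative quadratic form
through an auxiliary Gaussian vector, as in \citet{hsu2012}. The net and
Bernstein-type arguments are textbook material \citep{vershynin2018}, and the
perturbation step is that of \citet{davis1970}.
\item \textbf{Hypercube lower bounds.} We use the method of
\citet{assouad1983}, which \citet{saad2025}, for instance, apply to a leading
eigenvector. Related subspace lower bounds are proved by Fano's method in
\citet{vu2013} and \citet{cai2018}.
\end{itemize}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{One kernel for both scatters} (Section~\ref{sec:structure}): a
splitting that removes the need for truncation and matrix concentration, and
one derivative estimate that replaces both frequency expansions.
\item \textbf{Upper bound} (Theorem~\ref{thm:upper}): explicit constants, no
$\log d$ factor, no dependence on the size of the rarest class, and a sample
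size condition involving only $d$ and $\delta$.
\item \textbf{Lower bound} (Theorem~\ref{thm:lower}): a proof without packings
or information inequalities, valid for all $r<d$.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The rows of $\bX\in\R^{n\times d}$ and $\bY\in\{0,1\}^{n\times L}$ are the
samples $x_i$ and their label vectors $y_i$. Put $n_\ell=\sum_iy_{i\ell}$,
$k_i=\sum_\ell y_{i\ell}$, $k=\kmax=\max_ik_i$, $\bGamma=\bY^\top\bY$ and
$\bH=\bI_n-\bone\bone^\top/n$. Assumption (A1) is in force throughout: $\bY$
is fixed and every $n_\ell\ge1$.

Norms are Euclidean or operator norms, and $e_j$ is the $j$th coordinate
vector. Eigenvalues are listed in decreasing order, $1\le r<d$, and
$\gap_r=\lambda_r-\lambda_{r+1}$. For two $r$-dimensional subspaces,
$\sin\angle$ is the sine of the largest principal angle. It equals the norm of
the difference of their orthogonal projectors. It also equals
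$\|\bV^\top\bU\|$, where $\bU$ is an orthonormal basis of one subspace and
$\bV$ is an orthonormal basis of the orthogonal complement of the other.

\subsection{Multilabel Scatter Matrices}

Let $\bar x$ be the mean of all samples and $\bar x_\ell$ the mean of those
with label $\ell$. Then
\[
\Sb=\sum_\ell n_\ell(\bar x_\ell-\bar x)(\bar x_\ell-\bar x)^\top,\qquad
\Sw=\sum_{\ell,i}y_{i\ell}(x_i-\bar x_\ell)(x_i-\bar x_\ell)^\top .
\]
The estimator $\What_n$ is a top-$r$ eigenspace of $\Mhat=\Sb-\Sw$, with ties
broken arbitrarily.

\subsection{Model and Population Quantities}

\begin{definition}[Label-effect model]\label{def:model}
We observe $x_i=\mu+\bA y_i+\epsilon_i$, where $\bA\in\R^{d\times L}$. The
$\epsilon_i$ are independent and centered, have covariance $\bSigma_w$, and
satisfy $\E e^{u^\top\epsilon_i}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\R^d$,
with $\sigma>0$. Expanding at $u=0$ shows that $\|\bSigma_w\|\le\sigma^2$.
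\end{definition}

\begin{definition}[Reference matrices]\label{def:reference}
For a law $\nu$ on $\{0,1\}^L$ with all $\pi_\ell=\E y_\ell>0$, put
$\bD_\pi=\diag(\pi_\ell)$ and
\[
\bQ(\nu)=\Cov(y)\bD_\pi^{-1}\Cov(y)-\sum_\ell\pi_\ell\Cov(y\mid y_\ell=1),
\qquad
\bM(\nu)=\bA\bQ(\nu)\bA^\top-\Bigl(\sum_\ell\pi_\ell\Bigr)\bSigma_w .
\]
From now on $\nu$ is the population label law and $\nu_n$ is the empirical law
of the rows of $\bY$. KB's centered reference is $\Mc=\bM(\nu)$, and the
target $\Wc$ is its top-$r$ eigenspace.
\end{definition}

Two more quantities describe the labels:
\[
C_Y=\frac{k\,\|\bH\bY\|}{\sqrt n},\qquad
\rho=\max_{a,b,\ell}\bigl|\E_{\nu_n}[y_ay_by_\ell]-\E_\nu[y_ay_by_\ell]\bigr| .
\]
Since $\|\bH\bY\|^2\le\sum_ik_i\le nk$, we have $C_Y\le k^{3/2}$. The indices
in $\rho$ may coincide, so $\rho$ covers single, pair and triple frequencies.
It is the quantity $\rho_n$ in KB's proof, and it vanishes if the fixed design
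is taken as its own population.

\section{Structure of the Trace-Difference Matrix}\label{sec:structure}

\subsection{A Single Quadratic Form}

\begin{lemma}[Kernel of $\Mhat$]\label{lem:kernel}
There is a symmetric matrix $\bG=\bP-\diag(k_i)$, depending only on $\bY$,
such that $\Mhat=\bX^\top\bG\bX$ and
\[
\bG\bone=0,\qquad \|\bG\|\le k,\qquad 0\preceq\bP\preceq2k\bI,\qquad
\tr\bP\le2L,\qquad \bY^\top\bG\bY=n\bQ(\nu_n).
\]
\end{lemma}

\begin{proof}
Let $\bN=\bY\diag(1/n_\ell)\bY^\top$ and $\bD=\diag(k_i)$. If $z\in\R^n$ has
label means $\bar z_\ell$, then
\[
z^\top\bN z=\sum_\ell n_\ell\bar z_\ell^2,\qquad
z^\top(\bD-\bN)z=\sum_{\ell,i}y_{i\ell}(z_i-\bar z_\ell)^2 .
\]
Hence $0\preceq\bN\preceq\bD\preceq k\bI$, $\Sb=\bX^\top\bH\bN\bH\bX$ and
$\Sw=\bX^\top(\bD-\bN)\bX$. The two kernels $\bH\bN\bH$ and $\bD-\bN$
annihilate $\bone$ and lie between $0$ and $k\bI$. Their difference $\bG$
therefore annihilates $\bone$ and has norm at most $k$. Also
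$\bP=\bH\bN\bH+\bN$ and $\tr\bN=L$, which gives the bounds on $\bP$.

Finally, take $\bY$ itself as the data matrix. Under $\nu_n$, column $\ell$ of
$\Cov(y)$ is $(n_\ell/n)(\bar y_\ell-\bar y)$. So the two terms of
$\bQ(\nu_n)$ are $\Sb/n$ and $\Sw/n$ for these data.
\end{proof}

\subsection{Dependence on the Label Frequencies}

The next lemma is needed only when $\nu\ne\nu_n$.

\begin{lemma}[Frequency bias]\label{lem:bias}
$\|\bM(\nu_n)-\bM(\nu)\|\le\beta$, where
$\beta=(14L^2\|\bA\|^2+L\sigma^2)\rho$.
\end{lemma}

\begin{proof}
With $\pi_{a\ell}=\E[y_ay_\ell]$ and $\pi_{ab\ell}=\E[y_ay_by_\ell]$,
Definition~\ref{def:reference} reads
\[
Q_{ab}=\sum_\ell\Bigl(2\,\frac{\pi_{a\ell}\pi_{b\ell}}{\pi_\ell}
-\pi_a\pi_{b\ell}-\pi_b\pi_{a\ell}+\pi_a\pi_b\pi_\ell-\pi_{ab\ell}\Bigr).
\]
Differentiate along $(1-s)\nu+s\nu_n$, $0\le s\le1$. Each moment has
derivative at most $\rho$ in absolute value, and all moments and all ratios
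$\pi_{a\ell}/\pi_\ell$ stay in $[0,1]$. By the product rule, each summand
changes by at most $(6+2+2+3+1)\rho=14\rho$. Thus $\bQ$ changes by at most
$14L\rho$ in each entry and $14L^2\rho$ in norm, while $\sum_\ell\pi_\ell$
changes by at most $L\rho$.
\end{proof}

\section{Statistical Guarantees}\label{sec:statistical}

\subsection{Finite-Sample Upper Bound}

\begin{theorem}[Subspace estimation]\label{thm:upper}
In the model of Definition~\ref{def:model}, suppose that $\gap_r(\Mc)>0$,
$\delta\in(0,1)$ and
\[
\varepsilon:=\sqrt{\frac{2\bigl(d\log9+\log(5/\delta)\bigr)}{n}}\le1 .
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\sin\angle(\What_n,\Wc)\le
\frac{\bigl(8C_Y\sigma\|\bA\|+32\sigma^2\kmax\bigr)\varepsilon
+16\sigma^2L/n+2\beta}{\gap_r(\Mc)} .
\end{equation}
\end{theorem}

\begin{proof}
Put $\bDelta=\Mhat/n-\bM(\nu_n)$ and $t=n\varepsilon^2/2$, so that
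$5\cdot9^de^{-t}=\delta$.

\medskip\noindent\textbf{Step 1: One direction.}
Fix a unit vector $u$. Let $\xi_i=u^\top\epsilon_i$ and
$a=\bG\bY\bA^\top u$. Since $\bX u=(\mu^\top u)\bone+\bY\bA^\top u+\xi$,
Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:split}
n\,u^\top\bDelta u=2a^\top\xi+\xi^\top\bP\xi-\sum_ik_i(\xi_i^2-\E\xi_i^2).
\end{equation}
By independence, $\E e^{z^\top\xi}\le e^{\sigma^2\|z\|^2/2}$ for all
$z\in\R^n$. Let $\gamma\sim\mathcal N(0,\bI_n)$ be independent of $\xi$. For
$0\preceq\bR\preceq\bI/(4\sigma^2)$, integrating in either order gives
\begin{equation}\label{eq:mgf}
\E e^{\xi^\top\bR\xi}=\E e^{\sqrt2\,\gamma^\top\bR^{1/2}\xi}
\le\E e^{\sigma^2\gamma^\top\bR\gamma}
=\det(\bI-2\sigma^2\bR)^{-1/2}\le e^{2\sigma^2\tr\bR},
\end{equation}
where the last step uses $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. We bound each
term of~\eqref{eq:split} by the exponential Markov inequality.
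\begin{enumerate}
\item[(i)] Since $\bG=\bG\bH$, we have $\|a\|\le C_Y\|\bA\|\sqrt n$. Except
with probability $2e^{-t}$,
\[
|2a^\top\xi|\le2\sigma\|a\|\sqrt{2t}\le2C_Y\sigma\|\bA\|\,n\varepsilon .
\]
\item[(ii)] For $\bR=\bP/(8\sigma^2k)$, the right side of~\eqref{eq:mgf} is at
most $e^{L/(2k)}$. Except with probability $e^{-t}$,
\[
0\le\xi^\top\bP\xi\le8\sigma^2k\Bigl(t+\frac L{2k}\Bigr)
\le4\sigma^2k\,n\varepsilon+4\sigma^2L .
\]
\item[(iii)] Let $w_i=\xi_i^2/(4\sigma^2)$. The determinant
in~\eqref{eq:mgf} gives $\E e^{w_i}\le\sqrt2<3/2$. For $|s|\le1$ and $w\ge0$,
the power series gives $e^{sw}\le1+sw+s^2(e^w-1)$. Hence
$\E e^{s(w_i-\E w_i)}\le e^{s^2/2}$. By independence,
$T=\sum_i(k_i/k)(w_i-\E w_i)$ satisfies $\E e^{\pm\varepsilon T}\le e^t$.
So, except with probability $2e^{-t}$, we have $|T|\le n\varepsilon$, that is,
\[
\Bigl|\sum_ik_i(\xi_i^2-\E\xi_i^2)\Bigr|\le4\sigma^2k\,n\varepsilon .
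\]
\end{enumerate}

\noindent\textbf{Step 2: All directions.}
Take a maximal $1/4$-separated set of unit vectors. By comparing volumes, it
has at most $9^d$ points. Every unit vector $u'$ is within $1/4$ of one of its
points $u$, and then $|u'^\top\bDelta u'-u^\top\bDelta u|\le\|\bDelta\|/2$.
Thus $\|\bDelta\|$ is at most twice the maximum of $|u^\top\bDelta u|$ over
the set. By a union bound and Lemma~\ref{lem:bias}, with probability at least
$1-\delta$,
\[
\eta:=\|\Mhat/n-\Mc\|\le
\bigl(4C_Y\sigma\|\bA\|+16\sigma^2k\bigr)\varepsilon+8\sigma^2L/n+\beta .
\]

\noindent\textbf{Step 3: Eigenspaces.}
Add the same multiple of $\bI$ to $\Mhat/n$ and $\Mc$ so that both are
positive semidefinite. Let $\bU$ hold the top $r$ orthonormal eigenvectors of
the first, and $\bV$ the bottom $d-r$ of the second, with diagonal eigenvalue
matrices $\hat\Lambda$ and $\Lambda$. Then $\bZ=\bV^\top\bU$ satisfies
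\[
\bZ\hat\Lambda-\Lambda\bZ=\bV^\top(\Mhat/n-\Mc)\bU .
\]
Weyl's inequality $\lambda_r(\Mhat/n)\ge\lambda_r(\Mc)-\eta$ yields
$\eta\ge\|\bZ\hat\Lambda\|-\|\Lambda\bZ\|\ge(\gap_r(\Mc)-\eta)\|\bZ\|$.
Since $\|\bZ\|\le1$, we get
$\sin\angle(\What_n,\Wc)=\|\bZ\|\le2\eta/\gap_r(\Mc)$.
\end{proof}

\begin{corollary}[Recovery of the printed bound]\label{cor:printed}
Assumptions \textup{(A1)--(A3)} with $C_0=9$ imply~\eqref{eq:upper}, with
$\varepsilon\le3\omega$. Suppose also that $L\le k\sqrt{nd}$ (for example,
$L\le d$) and that $\beta\le(\sigma\|\bA\|+\sigma^2k)\omega$ (for example,
$\nu=\nu_n$). Then~\eqref{eq:printed} holds with $C_1=24C_Y+2$ and $C_2=118$.
\end{corollary}

\begin{proof}
Since $d\ge2$ and $9^2\cdot5<2^9$,
\[
n\varepsilon^2\le d\log(9^2\cdot5)+2\log(1/\delta)\le9d\log(d/\delta).
\]
So $\varepsilon\le3\omega$, and $3\omega\le1$ by (A3). Also
$16\sigma^2L/n\le16\sigma^2k\sqrt{d/n}\le20\sigma^2k\omega$. Substitute these
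bounds in~\eqref{eq:upper}.
\end{proof}

\subsection{Minimax Lower Bound}

Let the noise be $\mathcal N(0,\sigma^2\bI_d)$. KB state their lower bound for
the top-$r$ eigenspace of
$\bA\bD_\pi\bA^\top-(\sum_\ell\pi_\ell)\sigma^2\bI$, whereas $\Mc$ has
$\bQ(\nu)$ in place of $\bD_\pi$. Multiples of $\bI$ affect neither gaps nor
eigenspaces, so one statement covers both targets.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $g>0$, and let $\bQ\in\R^{L\times L}$ be symmetric with at least $r$
positive eigenvalues. Write $\bW_{\bA}$ for the top-$r$ eigenspace of
$\bA\bQ\bA^\top$. Every estimator $\What$ of this subspace satisfies
\[
\sup_{\bA:\ \gap_r(\bA\bQ\bA^\top)\ge g}\E\sin^2\angle(\What,\bW_{\bA})
\ge\frac1{13}\min\Bigl\{1,\;
\frac{\lambda_1(\bQ)}{\|\bGamma/n\|}\cdot\frac{\sigma^2(d-r)}{ng}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Put $m=d-r$ and $h^2=\min\{1/m,\ \sigma^2\lambda_1(\bQ)/(g\|\bGamma\|)\}$.
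The claimed bound is $mh^2/13$.

\medskip\noindent\textbf{Step 1: Tilting one direction.}
Take orthogonal eigenvectors $q_1,\dots,q_r$ for the $r$ largest eigenvalues
of $\bQ$, scaled so that $q_j^\top\bQ q_j=1$. For
$v\in\{0\}^r\times\{\pm h\}^m$ let
\[
\bA_v=\sqrt g\,[e_1+v,e_2,\dots,e_r]\,[q_1,\dots,q_r]^\top .
\]
Then $\bA_v\bQ\bA_v^\top=g(e_1+v)(e_1+v)^\top+g\sum_{j=2}^re_je_j^\top$. Its
gap is at least $g$, and the projector $\Pi_v$ onto its range sends $e_1$ to
$(e_1+v)/(1+mh^2)$. Let $\hat\Pi$ project onto $\What$, and set
$\hat v=(1+mh^2)\hat\Pi e_1-e_1$. Then
\begin{equation}\label{eq:decode}
\|\hat v-v\|\le(1+mh^2)\|\hat\Pi-\Pi_v\|\le2\sin\angle(\What,\bW_{\bA_v}).
\end{equation}

\noindent\textbf{Step 2: Flipping one sign.}
Suppose that $v$ and $v'$ differ only in coordinate $j$. The two densities
$p_v,p_{v'}$ of $\bX$ are Gaussian on $\R^{nd}$ with covariance
$\sigma^2\bI$. Their means are at distance $2h\sqrt g\,\|\bY q_1\|\le2\sigma$,
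because $\|q_1\|^2=1/\lambda_1(\bQ)$. Hence
$\int\min(p_v,p_{v'})\ge2\Phi(-1)>4/13$, where $\Phi$ is the standard normal
distribution function. As $(z-h)^2+(z+h)^2\ge2h^2$ for all real $z$,
\[
\tfrac12\bigl[\E_v(\hat v_j-v_j)^2+\E_{v'}(\hat v_j-v'_j)^2\bigr]
\ge h^2\int\min(p_v,p_{v'})\ge\frac{4h^2}{13}.
\]
Average over $v$ and sum over the $m$ coordinates $j>r$. Some $v$ then has
$\E_v\|\hat v-v\|^2\ge4mh^2/13$, and~\eqref{eq:decode} completes the proof.
\end{proof}

\begin{remark}[Recovery of the printed lower bound]
Take $\bQ=\bD_\pi$. It has at least $r$ positive eigenvalues whenever the
parameter class is nonempty. KB's proof works in the range
$\sigma^2(d-r)\le ng$. There Theorem~\ref{thm:lower} gives their bound
$c\,\sigma^2(d-r)/(ng)$ with
$c=\frac1{13}\min\{1,\min_\ell\pi_\ell/\|\bGamma/n\|\}$, which depends on the
same two quantities as their constant. Their condition $d\ge2r$ is not needed.
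Without a restriction on the range, the printed bound exceeds one for large
$\sigma$.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the Original Argument}

\paragraph{Where the savings come from.}
The sample means make the summands of $\Sw$ dependent. In~\eqref{eq:split},
the pure-noise contribution of all sample means, in both scatter matrices, is
the single nonnegative term $\xi^\top\bP\xi$. Because $\tr\bP\le2L$, this term
needs no centering, and a one-sided bound suffices. Fixing the direction first
makes every remaining summand a scalar with an exponential moment. This
removes the truncation, and with the matrix Bernstein inequality goes the
factor $\log d$.

\paragraph{Matching rates.}
Fix a label law $\nu=\nu_n$ with $\lambda_r(\bQ(\nu))>0$, and let
$g\ge\sigma^2$ and $d\ge2r$. The matrices $\bA_v$ satisfy
$\|\bA_v\|^2\le2g/\lambda_r(\bQ(\nu))$. On the class with this norm bound and
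gap at least $g$, the square of the right side of~\eqref{eq:upper} is
$O(\sigma^2d/(ng))$ at any fixed confidence level. This is the order of the
lower bound, with no logarithmic loss.

\subsection{Limitations and Open Questions}

Appendix~\ref{app:examples} shows that the order $\kmax^{3/2}$ of $C_1$ is
optimal in the worst case, and that some terms in $\rho$ and $L/n$ are
unavoidable. We do not claim that the factor $L^2$ in $\beta$ is optimal. KB's
results on generalized eigenspaces, projected distances and regularization are
separate statements and are not treated here. Their objective equivalence
theorem is independent of the estimation rate, and Appendix~\ref{app:equiv}
records a short proof of it.

\section{Conclusion}

The estimation rate of the multilabel discriminant subspace rests on two
elementary facts. The kernel of $\Sb-\Sw$ is diagonal up to a positive
semidefinite matrix of trace at most $2L$, which gives the upper bound. A
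single tilted direction carries $d-r$ signs that the data cannot reliably
determine, which gives the lower bound.

\appendix

\section{Why the Printed Upper Bound Needs Correction}\label{app:examples}

These examples are not used in the proofs above. Each has $d=2$, $r=1$,
$\delta=1/4$ and Gaussian noise. We let $n\to\infty$ with $\sigma$, $\|\bA\|$,
$k$ and a positive gap fixed, so (A1)--(A3) eventually hold for any $C_0$.

The leading eigenvector of a symmetric $2\times2$ matrix $S$ makes an angle
$\varphi$ with $e_1$ satisfying $\tan2\varphi=2S_{12}/(S_{11}-S_{22})$. Hence,
as $S\to\diag(\lambda_1,\lambda_2)$ with $\lambda_1>\lambda_2$,
\begin{equation}\label{eq:angle}
|\sin\varphi|=(1+o(1))\,|S_{12}|/(\lambda_1-\lambda_2).
\end{equation}

\subsection{The Constant $C_1$ Is Not Universal}

Split the samples into equal halves, marked by $s_i=\pm1$. Give each half its
own $k$ labels, each with effect $\pm(a/k)e_1$, where $a>0$. Take $\nu=\nu_n$,
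$\bSigma_w=\bI$ and $\sigma=1$. Then $x_i=\mu+as_ie_1+\epsilon_i$,
$\|\bA\|=a\sqrt{2/k}$ and $\Mc=k(a^2e_1e_1^\top-\bI)$. Expanding the two
scatter matrices gives $\Mhat/n\to\Mc$ in probability and
\[
\frac{\hat M_{12}}{nk}=\frac1n\sum_i(as_i-\epsilon_{i1})\epsilon_{i2}+O_P(1/n).
\]
By~\eqref{eq:angle} and the central limit theorem,
$\sqrt n\sin\angle(\What_n,\Wc)$ converges in law to
$a^{-2}\sqrt{a^2+1}\,|\zeta|$, with $\zeta$ standard normal. Since
$\Pr(|\zeta|\le1)<3/4$, inequality~\eqref{eq:printed} forces
\[
\sqrt{a^2+1}\le\sqrt{2\log8}\,\bigl(\sqrt2\,C_1ak^{-3/2}+C_2\bigr).
\]
Letting $a\to\infty$ gives $C_1\ge k^{3/2}/3$.

\subsection{The Frequency Bias Is Not of Lower Order}

Take three single-label classes with effects $e_1,-e_1,e_2$, uniform $\nu$,
and $\bSigma_w=\sigma^2\bI$. Then $\Mc=\diag(2/3,2/9)-\sigma^2\bI$. For
$n=9j^2$, let the class sizes be $n/3+\sqrt n$, $n/3-\sqrt n$ and $n/3$. Thus
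$\rho=n^{-1/2}$, the usual order for randomly drawn labels.

The off-diagonal entry of $\bM(\nu_n)$ is $-2/(3\sqrt n)$.
By~\eqref{eq:angle}, its leading eigenspace is at distance
$(3/2+o(1))/\sqrt n$ from $\Wc$. Corollary~\ref{cor:printed}, applied with
population law $\nu_n$, places $\What_n$ within $O((\sigma+\sigma^2)/\sqrt n)$
of that eigenspace with probability at least $3/4$. The right side
of~\eqref{eq:printed} is also $O((\sigma+\sigma^2)/\sqrt n)$. So for any given
$C_1,C_2$, inequality~\eqref{eq:printed} fails once $\sigma$ is small enough.

\subsection{The Number of Labels Cannot Be Ignored}

Fix a rational $p\in(0,1)$. Let $pn$ samples each form a class of their own,
with zero effect. Split the rest equally between two classes with effects
$\pm e_1$. Take $\nu=\nu_n$ and a non-diagonal $\bSigma_w\succ0$. Then $k=1$,
$\|\bA\|=\sqrt2$ and $\Mc=(1-p)e_1e_1^\top-\bSigma_w$.

By the law of large numbers, $\Sb/n\to(1-p)e_1e_1^\top+p\bSigma_w$ and
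$\Sw/n\to(1-p)\bSigma_w$ in probability. Hence $\Mhat/n\to\Mc+2p\bSigma_w$.
This limit does not commute with $\Mc$, so the two symmetric $2\times2$
matrices share no eigenvector. The left side of~\eqref{eq:printed} therefore
has a positive limit, while the right side tends to zero.

\medskip
In all three examples (with $p$ small in the last),
$\|\Mhat/n-\Mc\|<\gap_r(\Mc)/2$ with probability tending to one. Including
this perturbation condition in (A3) therefore does not repair the statement.

\section{Objective Equivalence}\label{app:equiv}

The single-label case of the following result is due to \citet{luo2011}; see
\citet{beck2022} for general monotone spectral objectives. The proof keeps
only the interlacing idea of KB's argument, and we claim no novelty for it.

\begin{proposition}[Common maximizer]
Let $\Sw\succ0$ and $\St=\Sb+\Sw$. For $\bW\in\R^{d\times r}$, $r\le d$, with
$\bW^\top\St\bW=\bI_r$, put $B=\bW^\top\Sb\bW$ and $C=\bW^\top\Sw\bW$. One
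such $\bW$ simultaneously maximizes $\tr B/\tr C$, $\tr(C^{-1}B)$,
$\det B/\det C$ and $\tr B-\tr C$.
\end{proposition}

\begin{proof}
Since $C=\bI-B\succ0$, the eigenvalues $\tau_1\ge\dots\ge\tau_r$ of $B$ lie in
$[0,1)$, and each objective is a nondecreasing function of each $\tau_i$. Take
an $\St$-orthonormal basis $w_1,\dots,w_d$ in which the form $\Sb$ is diagonal
with entries $\theta_1\ge\dots\ge\theta_d$. The quotient
$w^\top\Sb w/w^\top\St w$ is at least $\tau_i$ on an $i$-dimensional subspace
of the range of $\bW$, and at most $\theta_i$ on the span of $w_i,\dots,w_d$.
These two subspaces share a nonzero vector, so $\tau_i\le\theta_i$. Equality
holds for all $i$ at $\bW=[w_1,\dots,w_r]$.
\end{proof}

\end{document}
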